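# The exact order of approximation by bivariate neural networks with Gaussian activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well $N$ Gaussian neurons, with arbitrary matrices and thresholds and with coefficients of polynomial size, can approximate a smooth function of two variables. For the Hölder class of order $r>0$, the error in every $L^p$ norm, $1\le p\le\infty$, has the exact order $(N\log\log N)^{-r/2}$. This lies strictly between the classical upper estimate $N^{-r/2}$ and the classical lower estimate $(N\log N)^{-r/2}$. The upper estimate holds for every Schwartz activation function with nonzero integral. It yields a Jackson type inequality that no linear network operator can satisfy.

**AMS subject classifications:** 41A25, 41A30, 41A46

**Key words:** neural network, Gaussian function, order of approximation, iterated logarithm

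## 1. Introduction

A feed-forward neural network with two inputs and one hidden layer computes a function

$$F(x)=\sum_{j=1}^N c_j\,\sigma(A_jx+b_j),\qquad x\in\mathbb R^2. \tag{1}$$

Here $\sigma:\mathbb R^2\to\mathbb R$ is the activation function, $c_j\in\mathbb R$ are the coefficients, $A_j$ are real $2\times2$ matrices, and $b_j\in\mathbb R^2$. For the Gaussian $G(x)=\pi^{-1}e^{-|x|^2}$, the network (1) is a sum of elliptical bumps. This model is now also known as Gaussian splatting (see [7]).

The density of networks with one hidden layer in spaces of continuous functions has long been known [6, 11]. The complexity problem asks how the error depends on $N$. Since (1) is invariant under affine changes of variable, we work on the square $Q=[-1/4,1/4]^2$. Let $\mathcal H^r$ be the unit ball of $C^{m,\alpha}(Q)$, where $r=m+\alpha$ and $0<\alpha\le1$, and put

$$E_{N,H}(\mathcal H^r)_p=\sup_{f\in\mathcal H^r}\ \inf\big\{\|f-F\|_{L^p(Q)}:\ F\text{ of the form (1)},\ \max_j|c_j|\le H\big\}.$$

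No restriction is placed on $A_j$ or $b_j$.

One approach to this problem uses explicit operators. They were introduced by Cardaliaguet and Euvrard [3] and studied quantitatively by Anastassiou [1]. Chen and Cao [4] constructed bivariate operators $G^3_{n,d}$ of this kind with about $4n^2$ Gaussian neurons. On $[-1,1]^2$, for $0<\alpha<1$ and $d=n^{-\alpha/2}$, they proved

$$|G^3_{n,d}f-f|\le4\,\omega\Big(f;\frac2{n^{1-\alpha}},\frac2{n^{1-\alpha}}\Big)+164\,d\,\|f\|_\infty,$$

where $\omega$ is the modulus of continuity. For Lipschitz functions this gives the order $N^{-1/6}$.

For general Gaussian networks in the plane, the best estimates known to us are

$$c\,(N\log N)^{-r/2}\le E_{N,\infty}(\mathcal H^r)_\infty\le C\,N^{-r/2}. \tag{2}$$

The upper estimate goes back to Mhaskar [16], and Hangelbroek and Ron [12] obtained the same order for much larger classes. The lower estimate comes from the sign counting method of Maiorov and Meir [15]. By a theorem of DeVore, Howard and Micchelli [8], the order $N^{-r/2}$ cannot be improved if the parameters depend continuously on $f$. Deep ReLU networks are known to gain a logarithmic factor [17, 19], but those constructions extract binary digits through successive layers.

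We show that neither side of (2) is the true order when the coefficients have polynomial size. For every sufficiently large fixed $B$ and all $1\le p\le\infty$, Gaussian networks satisfy

$$E_{N,N^B}(\mathcal H^r)_p\asymp(N\log\log N)^{-r/2}. \tag{3}$$

The iterated logarithm has a geometric origin. A function of frequency $n$ can be expanded in about $n^2$ bumps of width $1/n$ and length $\ell/n$, and there are about $\log n$ essentially different choices of $\ell$. In dimension two, the number of directions grows with $\ell$ exactly as fast as the number of positions decreases. The supply of neurons is therefore redundant by a factor $\log n$, and the choice of one neuron can carry about $\log\log n$ bits.

For a random target, these bits are used by keeping only the exceptionally large coefficients of all the expansions. This is the mechanism of sparse regression codes [20], and we use it in an unbiased form reminiscent of Maurey's sampling method (see [2]). A given target, however, need not have any large coefficients, as noiselets show in the case of wavelet packets [5]. The main step of this paper overcomes that difficulty. We write an arbitrary target as the sum of two dependent Gaussian random functions and a remainder which occupies only a small proportion of the directions. The remainder is then treated in the same way with longer bumps.

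The expansions are shearlet systems [10] with a variable aspect ratio. The replacement of frame elements by a few neurons follows [12] and Erb, Hangelbroek and Ron [9]. The passage to the uniform norm by repeated truncation is related to [14].

Section 2 constructs networks for functions whose spectrum lies in a union of sectors. Section 3 proves the upper estimate in (3) and the Jackson type inequality. Section 4 contains the lower estimate and some remarks.

## 2. Approximation on sectors

In Sections 2 and 3, $\sigma$ is any real Schwartz function with $\int\sigma\ne0$. We fix $0<\theta\le1/4$ and set

$$\kappa=\theta/2,\qquad p_0=16/\theta,\qquad q=\lceil5/\theta\rceil,\qquad\nu=q+3.$$

Positive constants $c,C$ depend only on $\sigma$ and $\theta$ unless otherwise indicated. The letters $n,L,\ell$ denote powers of two, and $\hat\psi(\xi)=\int\psi(x)e^{-2\pi i\xi\cdot x}dx$.

A *periodic* function is real and $\mathbb Z^2$-periodic. Its norms $\|\cdot\|_p$ are taken over one period. We also use

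$$\|u\|_{(n)}^2=\sum_{k\in\mathbb Z^2}(1+2|k|/n)^{2q}|\hat u(k)|^2\asymp\sum_{|\alpha|\le q}n^{-2|\alpha|}\|\partial^\alpha u\|_2^2.$$

A *periodic network of size $N$* is the sum of all integer translates of a network (1) with invertible matrices.

The first lemma is a variant of [12, Lemma 3].

**Lemma 1.** *Let $\psi$ be a real function with $\hat\psi\in C_c^\infty(\mathbb R^2)$. For $0<\delta\le1$ there is a network $\psi^\delta(x)=\sum_id_i\sigma(\Lambda(x-y_i))$ with at most $C\delta^{-\kappa}$ neurons and $|d_i|\le C$ such that*

$$|\partial^\alpha(\psi-\psi^\delta)(x)|\le\delta(1+|x|)^{-\nu},\qquad|\alpha|\le\nu. \tag{4}$$

*If $\hat\psi$ is supported in $0<|\xi_1|<1$, we may also require*

$$|\widehat{(\psi-\psi^\delta)}(\xi)|\le\delta|\xi_1|(1+|\xi|)^{-\nu}. \tag{5}$$

*The constants $C$ and $\Lambda\ge1$ may depend on $\psi$, but not on $\delta$.*

**Proof.** Choose $\Lambda$ so that $\hat\sigma(\xi/\Lambda)\neq0$ on the support of $\hat\psi$. Then $\psi(x)=\int\varphi(y)\sigma(\Lambda(x-y))\,dy$ for a real Schwartz function $\varphi$. Replace this integral by its Riemann sum over $\{y\in h\mathbb Z^2:|y|\le1/h\}$, which has $O(h^{-4})$ terms.

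Every Schwartz seminorm of $y\mapsto\varphi(y)\partial_x^\alpha\sigma(\Lambda(x-y))$ is $O((1+|x|)^{-\nu})$. By Poisson's formula and the decay of the omitted terms, the error and its derivatives up to order $\nu$ are at most $C_sh^s(1+|x|)^{-\nu}$ for every $s$. Taking $s=4/\kappa$ and $h=c\delta^{1/s}$ proves (4).

For (5), write $\psi(x)=\psi_*(x_1+1,x_2)-\psi_*(x)$, where $\hat\psi_*=\hat\psi/(e^{2\pi i\xi_1}-1)$. Apply the first part to $\psi_*$ with $c\delta$ in place of $\delta$, and take the same difference of the resulting network. □

We next introduce the expansions. Take a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{m\in\mathbb Z}\chi(t-m)^2=1$. Take smooth even functions $\phi_0,\phi_1$ with values in $[0,1]$ such that

- $\phi_0=1$ for $1/32\le|t|\le1/16$, with support in $1/64<|t|<1/8$;
- $\phi_1=1$ for $1/64\le|t|\le1/8$, with support in $1/128<|t|<1/4$.

Define real functions $\psi_0,\psi_1$ by $\hat\psi_i(\xi)=\phi_i(\xi_1)\chi(\xi_2/\xi_1)$. Their approximants $\psi_i^\delta$ are always chosen to satisfy both (4) and (5).

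For $\ell\le n$ and $m\in\mathbb Z$, let

$$B_{\ell,m}=\begin{pmatrix}n&mn/\ell\\0&n/\ell\end{pmatrix}.$$

This is an integer matrix of determinant $n^2/\ell$. If $|m|\le2\ell$, then $\|B_{\ell,m}\|\le Cn$ and $\|B_{\ell,m}^{-1}\|\le C\ell/n$.

Let $P^i_{\ell,m}$ be the Fourier multiplier with symbol

$$\hat\psi_i(B_{\ell,m}^{-T}k)=\phi_i(k_1/n)\,\chi(\ell k_2/k_1-m).$$

Its norm on $L^\infty$ is at most $\|\psi_i\|_{L^1}$. Write $P=P^i_{\ell,m}$ and $B=B_{\ell,m}$. Since $\hat\psi_i$ is supported in $(-1/2,1/2)^2$, the formulas of Poisson and Parseval give, for periodic $u$,

$$P^2u(x)=\sum_{z\in\mathbb Z^2}(Pu)(B^{-1}z)\,\psi_i(Bx-z),\qquad{\sum_z}^*|(Pu)(B^{-1}z)|^2=\frac{n^2}\ell\|Pu\|_2^2. \tag{6}$$

A star means that $z$ runs over one period, that is, over $\mathbb Z^2/B\mathbb Z^2$. All coefficient arrays below are periodic in this sense.

**Lemma 2.** *Let $\psi'=\psi_i-\psi_i^\delta$ and $e(x)=\sum_{|m|\le2\ell}\sum_zc_{m,z}\psi'(B_{\ell,m}x-z)$. Then*

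$$\|e\|_{(n)}^2\le C\delta^2\frac\ell{n^2}\sum_m{\sum_z}^*c_{m,z}^2.$$

**Proof.** Put $\xi^m=B_{\ell,m}^{-T}k=(\xi_1,\ \ell k_2/n-m\xi_1)$, where $\xi_1=k_1/n$. Then

$$\hat e(k)=\sum_m\widehat{\psi'}(\xi^m)\Phi_m(k),\qquad\Phi_m(k)=\frac\ell{n^2}{\sum_z}^*c_{m,z}e^{-2\pi i\xi^m\cdot z}.$$

Since $|k|/n\le C|\xi^m|$, (5) and the Cauchy–Schwarz inequality give

$$(1+2|k|/n)^{2q}|\hat e(k)|^2\le C\delta^2\sum_m\frac{\xi_1^2}{(1+|\xi^m|)^3}\ \sum_m\frac{|\Phi_m(k)|^2}{(1+|\xi^m|)^3}.$$

The first sum is bounded uniformly in $k$. For fixed $m$, the sum of $|\Phi_m(k)|^2$ over those $k$ for which $\xi^m$ lies in a given half-open unit square equals $\ell n^{-2}\sum_z^*c_{m,z}^2$. Summation over $k$ completes the proof. □

An *$L$-set* is a union of intervals $[j/L,(j+1)/L]$, $j\in\mathbb Z$, contained in $[-2+1/L,\,2-1/L]$. We write $u\in\mathcal S(n,L,\mu)$ if $u$ is periodic and its spectrum lies in

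$$\{k:\ n/32<|k_1|\le n/16,\ \ k_2/k_1\in S\}$$

for some $L$-set $S$ of measure at most $\mu$. The class $\mathcal S^*(n,L,\mu)$ is defined in the same way with $n/128<|k_1|\le n/4$. Each of its members is an orthogonal sum of five functions from the classes $\mathcal S(2^in,L,\mu)$, $|i|\le2$.

The following lemma is the main step. Its second part saves a factor $K$ in the number of neurons. The price is a remainder $v$ of controlled size and a remainder $w$ with few directions.

**Lemma 3.** *Let $0<\beta<1$, and let $I$ be an integer which is sufficiently large in terms of $\beta,\sigma,\theta$. Put $K=\log I$ and $L'=4^IL$, and suppose that $L'\le\sqrt n$. Let $u\in\mathcal S(n,L,\mu)$, $\|u\|_2\le R$ and $0<\delta\le1$.*

1) *We can write $u=F+e$, where $F$ is a periodic network of size at most $C\mu n^2\delta^{-\kappa}$.*

2) *For $0<\lambda\le K$ we can write $u=F+e+v+w$, where $F$ is a periodic network of size at most*

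$$C_\beta\,\frac{\mu n^2}{K\lambda^2}\Big(\frac{1+\lambda}\delta\Big)^\kappa, \tag{7}$$

*and*

$$v\in\mathcal S^*(n,L',2\mu),\quad\|v\|_{p_0}\le\lambda R,\qquad w\in\mathcal S^*(n,L',40\beta\mu),\quad\|w\|_2\le14R/\beta.$$

*In both cases $\|e\|_{(n)}\le\delta R$, the coefficients of $F$ are bounded by $nR$, and its matrices satisfy $\|A_j^{-1}\|\le Cn^{-1/2}$.*

**Proof.** We may assume that $u\ne0$, so that $\mu\ge1/L$. Let $S$ be an $L$-set for $u$, and let $J=\{j\in\mathbb Z:j/L'\in S\}$. Then $|J|\le2\mu L'$. By (6),

$$u=\sum_{j\in J}u_j,\qquad u_j=(P^0_{L',j})^2u=\sum_zb_{j,z}\psi_0(B_{L',j}x-z),$$

and

$$\sum_j\|u_j\|_2^2\le R^2,\qquad\sum_j{\sum_z}^*b_{j,z}^2\le n^2R^2/L'. \tag{8}$$

There are at most $2\mu n^2$ coefficients per period. Replacing $\psi_0$ by $\psi_0^{c\delta}$ and using Lemma 2 proves 1). We prove 2) in five steps.

*Step 1: randomization.* The normal laws with variance $\beta^{-2}$ and means $0$ and $1$ have total variation distance at most $\beta$. A maximal coupling therefore gives two variables $g,g'$, each centered normal with variance $\beta^{-2}$, such that $g''=1-g-g'$ satisfies

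$$\mathbb P(g''\ne0)\le\beta,\qquad\mathbb E(g'')^2\le9\beta^{-2}.$$

Take independent copies $(g_j,g_j',g_j'')$, $j\in J$, of this triple. Then

$$u=h+h'+w,\qquad h=\sum_jg_ju_j,\quad h'=\sum_jg_j'u_j,\quad w=\sum_jg_j''u_j.$$

The slopes $k_2/k_1$ in the spectrum of $w$ lie in the union $S_w$ of the intervals $[(j-1)/L',(j+1)/L']$ with $g_j''\ne0$. Each frequency occurs in at most two of the $u_j$. Hence

$$\mathbb E|S_w|\le4\beta\mu,\qquad\mathbb E\|w\|_2^2\le18R^2/\beta^2. \tag{9}$$

We now treat $h$. The same construction is applied to $h'$, which has the same law. Only expectations will be used, so the dependence between $h$ and $h'$ is irrelevant.

*Step 2: expansions with $I$ different aspect ratios.* Put $t=c_0\lambda R/\sqrt\mu$, where $c_0$ is a small constant. Call $b_{j,z}$ *large* if $|b_{j,z}|>t\sqrt{K/L'}$. By (8), there are at most $n^2R^2/(Kt^2)$ large coefficients per period.

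Delete their terms from $u_j$ and call the result $u_j^\flat$. Since $\sum_z|\psi_0(y-z)|\le C$, we have

$$\|u_j^\flat\|_\infty\le Ct\sqrt{K/L'},\qquad\sum_j\|u_j^\flat\|_2^2\le CR^2. \tag{10}$$

Let $h^\flat=\sum_jg_ju_j^\flat$ and $\ell_0=2^IL$. For each of the $I$ values $\ell=\ell_0,2\ell_0,\dots,2^{I-1}\ell_0$, formula (6) gives

$$h^\flat=\sum_{m,z}c_a\psi_1(B_{\ell,m}x-z),\qquad c_a=\sum_jg_j\,(P^1_{\ell,m}u_j^\flat)(B_{\ell,m}^{-1}z), \tag{11}$$

where $a=(\ell,m,z)$. The variables $c_a$ are centered and jointly normal. Each $c_a$ involves only the $g_j$ with $j$ in

$$J_{\ell,m}=\{j\in J:|j/L'-m/\ell|<2/\ell\}.$$

This set has at most $4L'/\ell$ elements. By (6) and (10), the variances $\tau_a^2=\mathbb Ec_a^2$ satisfy, for each $\ell$,

$$\tau_a^2\le\frac{CKt^2}{\beta^2\ell},\qquad\sum_m{\sum_z}^*\tau_a^2\le\frac{Cn^2R^2}{\beta^2\ell}. \tag{12}$$

From now on we omit all $a$ with $\tau_a=0$. The set $S_v=S+[-3/\ell_0,3/\ell_0]$ is an $L'$-set of measure at most $2\mu$. It contains $S_w$ and all slopes in the spectra of the remaining terms of (11). For each $\ell$, at most $4\mu\ell$ values of $m$ remain. Thus at most $4\mu n^2$ indices $a$ remain per period for each $\ell$, and all have $|m|\le2\ell$.

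*Step 3: thresholding.* Put

$$\gamma_a=\frac{\ell\tau_a^2}{It^2}+\frac1{I^2}.$$

By (12), $\gamma_a\le I^{-1/2}$ when $I$ is large. Let $Z$ be standard normal, and define $T_a$ by $\mathbb E[Z^2;|Z|>T_a]=\gamma_a$. Since this expectation is at least $ce^{-T_a^2}$, we have $T_a^2\ge K/4$. Set

$$\tilde c_a=\gamma_a^{-1}c_a\mathbf 1_{\{|c_a|>T_a\tau_a\}},\qquad\zeta_a=c_a-\tilde c_a.$$

Then $\mathbb P(\tilde c_a\ne0)\le\gamma_a/T_a^2$. By (12) and $\lambda^2\le K^2\le I$, the expected number of nonzero $\tilde c_a$ per period, for all $\ell$ together, is at most

$$\frac CK\Big(\frac{n^2R^2}{\beta^2t^2}+\frac{\mu n^2}I\Big)\le C_\beta\frac{\mu n^2}{K\lambda^2}. \tag{13}$$

The definition of $T_a$ gives

$$\mathbb E\zeta_a=\mathbb E\zeta_ac_a=0,\qquad\mathbb E\zeta_a^2\le\frac{\tau_a^2}{\gamma_a}\le\frac{It^2}\ell. \tag{14}$$

For a random variable $X$, write $[X]=(\mathbb E|X|^{p_0})^{1/p_0}$. The arithmetic–geometric mean inequality, applied to the two terms of $\gamma_a$, gives

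$$[\zeta_a]\le C\tau_a/\gamma_a\le CtI^{3/2}/\sqrt\ell. \tag{15}$$

*Step 4: the thresholding error.* We claim that

$$\Big[\frac1I\sum_ay_a\zeta_a\Big]\le Ct\sqrt\mu \tag{16}$$

for all real numbers $y_a$ such that $\sum_{z\in\mathbb Z^2}|y_{\ell,m,z}|\le1$ for every $\ell$ and $m$.

We first bound the variance. Let $a=(\ell,m,z)$ and $a'=(\ell',m',z')$, with $\ell\le\ell'$. Let $s_a(\ell',m')$ be the fraction of the variance of $c_a$ contributed by the $g_j$ with $j\in J_{\ell',m'}$. By the Cauchy–Schwarz inequality, the squared correlation of $c_a$ and $c_{a'}$ is at most $s_a(\ell',m')$. Moreover, $\sum_{m'}s_a(\ell',m')\le4$, since each $j$ belongs to at most four of these sets.

By (14), the Hermite expansion of $\zeta_a$ as a function of $c_a/\tau_a$ has no terms of degree $0$ or $1$. At two standard normal variables with correlation $\varrho$, orthonormal Hermite polynomials of degrees $i,i'$ have expected product $\delta_{ii'}\varrho^i$. Consequently

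$$|\mathbb E\zeta_a\zeta_{a'}|\le s_a(\ell',m')\frac{It^2}{\sqrt{\ell\ell'}}.$$

Summing over $z',m',z,m$ in this order, we obtain

$$\frac1{I^2}\sum_{a,a'}|y_ay_{a'}\mathbb E\zeta_a\zeta_{a'}|\le\frac{Ct^2}I\sum_{\ell\le\ell'}\frac{\mu\ell}{\sqrt{\ell\ell'}}\le Ct^2\mu. \tag{17}$$

For the higher moment we use Rosenthal's inequality [18]. It states that independent centered variables $Y_i$ satisfy

$$\Big[\sum Y_i\Big]\le C\Big(\sum\mathbb EY_i^2\Big)^{1/2}+C\Big(\sum[Y_i]^{p_0}\Big)^{1/p_0}.$$

In particular, the left side is at most $C(\sum[Y_i]^2)^{1/2}$.

Let $Y_i$ be the part of $I^{-1}\sum y_a\zeta_a$ for which $\lfloor\ell_0m/\ell\rfloor=i$. For fixed $\ell$, this involves at most $\ell/\ell_0$ values of $m$. The corresponding sums over $z$ are independent within each residue class of $m$ modulo $4$. Thus (15), the last inequality and averaging over $\ell$ give

$$[Y_i]\le CtI^{3/2}/\sqrt{\ell_0}.$$

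At most $4\mu\ell_0$ of the $Y_i$ are nonzero. The variable $Y_i$ depends only on the $g_j$ with $i-2<\ell_0j/L'<i+3$. So the $Y_i$ are independent within each residue class modulo $5$. Applying Rosenthal's inequality and (17) to each class, we get

$$\Big[\sum_iY_i\Big]\le Ct\sqrt\mu\,\big(1+I^{3/2}(\mu\ell_0)^{1/p_0-1/2}\big).$$

Since $\mu\ell_0\ge2^I$ and $p_0\ge4$, this proves (16).

*Step 5: the network.* Let $\delta_1=c_1\beta\delta/(1+\lambda)$, with $c_1$ small, and put $\psi_i'=\psi_i-\psi_i^{\delta_1}$. Suppressing the affine arguments, define

$$F_h=\sum_{\rm large}g_jb_{j,z}\psi_0^{\delta_1}+\frac1I\sum_a\tilde c_a\psi_1^{\delta_1},\qquad v_h=\frac1I\sum_a\zeta_a\psi_1.$$

Averaging (11) over $\ell$ shows that $h=F_h+v_h+e_h$, where

$$e_h=\sum_{\rm large}g_jb_{j,z}\psi_0'+\frac1I\sum_ac_a\psi_1'-\frac1I\sum_a\zeta_a\psi_1'.$$

Applying (16) at each point $x$ gives $\mathbb E\|v_h\|_{p_0}^{p_0}\le(Cc_0\lambda R)^{p_0}$.

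The first two sums in $e_h$ are estimated by Lemma 2, (8) and (12), with the triangle inequality in $\ell$. For the third, apply (16) at each $x$ with

$$y_a=c\,\delta_1^{-1}n^{-|\alpha|}\partial_x^\alpha\big(\psi_1'(B_{\ell,m}x-z)\big),\qquad|\alpha|\le q.$$

This is permitted by (4). Altogether,

$$(\mathbb E\|e_h\|_{(n)}^2)^{1/2}\le C\delta_1(\beta^{-1}+\lambda)R\le Cc_1\delta R.$$

By (13) and the count of large coefficients, the expected size of $F_h$ has a bound of the form (7). By (8), (12) and $\gamma_a\ge I^{-2}$, the expected sum of the squares of $g_jb_{j,z}$ and $\tilde c_a/I$ over one period is at most $C\beta^{-2}I^22^{-I}n^2R^2$.

Add the corresponding objects for $h$ and $h'$ to obtain $F,v,e$. Including (9), we have bounded the expectations of six nonnegative variables. By Markov's inequality, there is an outcome for which each is at most ten times its bound. If $c_0,c_1$ are small and $I$ is large, this outcome has all the stated properties. □

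## 3. Approximation on a square in $\mathbb R^2$

We first need an estimate of the classical order.

**Lemma 4.** *Let $u$ be periodic with spectrum in $[-n,n]^2$ and $\|u\|_2\le R$. Let $\varepsilon>0$ and $\rho=R/\varepsilon$. There is a network with at most $Cn^2\min(\rho^2,\rho^\kappa)$ neurons and coefficients bounded by $H_0nR$ which approximates $u$ within $\varepsilon$ on $Q$. Here $H_0\ge1$ is a constant.*

**Proof.** Choose a real $\psi$ such that $\hat\psi$ is smooth, is supported in $(-1/2,1/2)^2$, and equals $1$ on $[-1/4,1/4]^2$. With $u_z=u(z/(4n))$, we have $u(x)=\sum_zu_z\psi(4nx-z)$. The mean of $u_z^2$ over a period is $\|u\|_2^2$.

Put $b_z=|u_z|(1+|z|/n)^{-q}$. Delete the terms with $b_z\le c\varepsilon$. In each remaining term, replace $\psi$ by $\psi^{c\varepsilon/b_z}$. On $Q$ we have $1+|z|/n\le3(1+|4nx-z|)$. So each term changes by at most $Cc\varepsilon(1+|4nx-z|)^{-3}$, and the total error is at most $\varepsilon$ if $c$ is small.

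For both $s=\kappa$ and $s=2$, the number of neurons is at most

$$C\sum_z(b_z/\varepsilon)^s\le Cn^2\rho^s.$$

The last step uses Hölder's inequality on each period and $q\kappa>2$. Finally, $|u_z|\le4nR$. □

We can now approximate every trigonometric polynomial with asymptotically fewer neurons than it has coefficients.

**Theorem 1.** *Let $u$ be periodic with spectrum in $[-n,n]^2$ and $\|u\|_2\le R$. For every $\varepsilon>0$ there is a network $F$ with at most*

$$C\,\frac{n^2}{\log\log(n+16)}\Big(\frac R\varepsilon\Big)^\theta$$

*neurons and coefficients bounded by $H_0n^{2/\theta}R$ such that $|u-F|\le\varepsilon$ on $Q$.*

**Proof.** Let $\mathcal N(u,\varepsilon)$ be the least number of neurons, with coefficients bounded by $H_0$, needed to approximate $u$ within $\varepsilon$ on $Q$. This quantity is subadditive in the pair $(u,\varepsilon)$.

Fix $K_*\ge1$ and put $K_n=\min\{K_*,\log\log(n+16)\}$. Let $\Gamma$ be the least constant such that

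$$\mathcal N(u,\varepsilon)\le\Gamma\frac{n^2}{K_n}\Big(\frac R\varepsilon\Big)^\theta \tag{18}$$

for all $n$, all $\varepsilon>0$, and all $u$ with spectrum in $[-n,n]^2$ and $\|u\|_2\le R\le n^{-2/\theta}$. Lemma 4 shows that $\Gamma$ is finite. We shall prove

$$\Gamma\le C+\tfrac34\Gamma, \tag{19}$$

with $C$ independent of $K_*$. The theorem then follows by taking $K_*$ large and rescaling $u$.

We first record a consequence of (18):

$$\|e\|_{(n)}\le R\le n^{-2/\theta}\quad\Longrightarrow\quad\mathcal N(e,\varepsilon)\le4\Gamma\frac{n^2}{K_n}\Big(\frac R\varepsilon\Big)^\theta. \tag{20}$$

Indeed, split the Fourier series of $e$ into the block $|k|_\infty\le n$, numbered $j=0$, and the blocks $2^{j-1}n<|k|_\infty\le2^jn$. The $j$th block has $L^2$ norm at most $2^{-jq}R$. Apply (18) to it with tolerance $2^{-j-1}\varepsilon$, and sum over $j$. The resulting integer counts vanish for large $j$.

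Now fix $u,n,R,\varepsilon$ as in (18), and put $\rho=R/\varepsilon$. Lemma 4 deals with bounded $n$, so we assume that $n$ is large. Set

$$I=\lfloor\sqrt{\log n}\rfloor,\qquad K=\log I\ge K_n/3,\qquad d=\lceil2\log_2K\rceil.$$

If $\rho\le1/K$ or $\rho\ge K^{2/\theta}$, Lemma 4 already gives $\mathcal N(u,\varepsilon)\le Cn^2\rho^\theta/K$. We therefore assume that $1/K<\rho<K^{2/\theta}$.

By (18), the part of $u$ with $|k|_\infty\le n/2$ can be approximated within $\varepsilon/4$ by at most

$$4^{\theta-1}\Gamma n^2\rho^\theta/K_{n/2}\le\tfrac12\Gamma n^2\rho^\theta/K_n \tag{21}$$

neurons. Split the rest according to whether $|k_2|\le|k_1|$ or not. After exchanging the coordinates in the second part, both parts belong to $\mathcal S(16n,1,2)$. Give each the tolerance $\varepsilon/4$. They are the roots of two trees.

*The trees.* A node at depth $i$ consists of a function $u'\in\mathcal S(n',4^{iI},\mu)$ with $\mu\le4$, a bound $R'\ge\|u'\|_2$, and a tolerance $\varepsilon'$. We require $\rho'=R'/\varepsilon'\ge1/K$. Define its *load* $W$ and its accuracy $\delta$ by

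$$W=\mu^{1/2}(n')^2(\rho')^\theta,\qquad\delta=(2^{-18}\mu^{1/2})^{1/\theta}.$$

Thus $\delta^{-\kappa}=2^9\mu^{-1/4}$.

At depth $i<d$, apply part 2) of Lemma 3 to write $u'=F+e+v+w$. The constant $\beta$ and the parameter $\lambda$ are specified below. Every child receives the tolerance $\varepsilon'/11$.

The five parts of $w$ become children, with parameters $40\beta\mu$ and $14R'/\beta$. Their total load is at most

$$80(40\beta)^{1/2}(154/\beta)^\theta W\le W/4,$$

where we fix $\beta$ sufficiently small. Also fix $0<\eta<1$ so that $80\sqrt2(11\eta)^\theta\le1/4$. The treatment of $v$ has two cases.

*Case 1: $\rho'\ge1/\eta$.* Take $\lambda=\eta$. The five parts of $v$ become children, with parameters $\min(2\mu,4)$ and $\eta R'$. Their total load is at most $W/4$. By (7), the size of $F$ is at most

$$C\mu^{3/4}(n')^2/K\le CW/K.$$

*Case 2: $\rho'<1/\eta$.* Take $\lambda=c_2\mu^{1/16}(\rho')^{-1/2}\le K$, where $c_2$ is a small constant. In this case $v$ produces no children.

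Let $V$ be a de la Vallée Poussin operator which reproduces the frequencies in $[-n',n']^2$ and removes those outside $[-2n',2n']^2$. Write

$$v=v'+v'',\qquad v'=V\big(v\mathbf 1_{\{|v|\le c\varepsilon'\}}\big),\qquad v''=V\big(v\mathbf 1_{\{|v|>c\varepsilon'\}}\big),$$

with $c$ chosen so that $\|v'\|_\infty\le\varepsilon'/11$. Since $\|v\|_{p_0}\le\lambda R'$,

$$\|v''\|_{(n')}\le C\varepsilon'(\lambda\rho')^{p_0/2}=C\varepsilon'\big(c_2^8\mu^{1/2}(\rho')^4\big)^{1/\theta}\le\delta R',$$

provided that $c_2$ is small in terms of $\eta$. We absorb $v''$ into $e$, and leave $v'$ as part of the final error. Since $1+\lambda\le C(\rho')^{-1/2}$, the size of $F$ is at most

$$C\mu^{5/8}(n')^2(\rho')^{1/2}/K\le CW/K.$$

In both cases, the children satisfy the required lower bound on $\rho'$, and their total load is at most $W/2$.

At depth $d$, use part 1) of Lemma 3. It gives a periodic network of size at most $C\mu^{3/4}(n')^2\le CKW$. All these applications of the lemma are valid for large $n$, because $n'\ge4^{-d}n$ and $4^{(d+1)I}=n^{o(1)}$.

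*The periodic networks.* Each root has load at most $2^9n^2\rho^\theta$. Hence all loads together sum to at most $2^{11}n^2\rho^\theta$, and those at depth $d$ sum to at most $2^{10}n^2\rho^\theta/K^2$. The total size of the periodic networks is therefore at most

$$Cn^2\rho^\theta/K. \tag{22}$$

Their coefficients are bounded by $n'R'\le C^dnR\le n^2R\le\min(1,n^3\varepsilon)$.

Write each neuron as a multiple of $\sigma(A(x-y))$, and keep only its translate with $y\in[-1/2,1/2)^2$. The other centres are at distance at least $1/4$ from $Q$, and $\|A^{-1}\|\le n^{-1/3}$. Since $\sigma$ decays faster than every power, the discarded translates contribute at most $\varepsilon/4$ in total on $Q$ when $n$ is large.

*The remainders.* Each node leaves a function $e$ with $\|e\|_{(n')}\le2\delta R'$. We may apply (20) to it, because

$$(n')^2(2\delta R')^\theta\le2^{-17}W(\varepsilon')^\theta\le n^2R^\theta\le1.$$

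Since $K_{n'}\ge K_n/2$, we obtain

$$\mathcal N(e,\varepsilon'/11)\le18\cdot2^{-18}\,\Gamma W/K_n.$$

The sum over all nodes is less than $\frac14\Gamma n^2\rho^\theta/K_n$.

At each node, at most eleven shares of size $\varepsilon'/11$ are given to the children, to $e$ and to $v'$. So each tree contributes at most $\varepsilon/4$ to the error, and the total error is at most $\varepsilon$. Adding the cost of the remainders to (21) and (22) proves (19). □

The main result of this section follows.

**Theorem 2.** *Let $\sigma$ be a real Schwartz function on $\mathbb R^2$ with nonzero integral, and let $r>0$. There are constants $B,C$, depending only on $\sigma$ and $r$, such that*

$$E_{N,N^B}(\mathcal H^r)_\infty\le C(N\log\log N)^{-r/2},\qquad N\ge16. \tag{23}$$

*Moreover, for every $f\in C(Q)$ and $N\ge16$ there is a network $F$ with $N$ neurons such that*

$$\|f-F\|_{C(Q)}\le C\,\omega\Big(f;\frac1{\sqrt{N\log\log N}},\frac1{\sqrt{N\log\log N}}\Big). \tag{24}$$

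**Proof.** Extend $f\in\mathcal H^r$ to a periodic function with Hölder norm at most $C$. By the classical Jackson theorem, $f=\sum_{j\ge0}f_j$, where $f_j$ has spectrum in $[-2^j,2^j]^2$ and $\|f_j\|_\infty\le C2^{-jr}$.

Take $\theta=\min\{1/4,1/(r+1)\}$ and an integer $J\ge2$. For $j\le J$, apply Theorem 1 to $f_j$ with tolerance $2^{-Jr}2^{j-J}$. Discard the other terms. The total error is at most $C2^{-Jr}$, and the number of neurons is at most

$$C\sum_{j=0}^J\frac{4^j2^{J-j}}{\log(j+2)}\le C\frac{4^J}{\log J}.$$

The coefficients are bounded by $C4^{J/\theta}$. For large $N$, choose the largest $J$ for which the bound on the number of neurons does not exceed $N$. Then $4^J\asymp N\log\log N$, which proves (23). Bounded $N$ is covered by increasing $C$.

For (24), put $h=(N\log\log N)^{-1/2}$. There is a function $f_h$ with Lipschitz constant at most $C\omega(f;h,h)/h$ such that $|f-f_h|\le C\omega(f;h,h)$ on $Q$. One neuron with zero matrix represents the constant $f_h(0)$. Now apply (23), with $r=1$, to the appropriate multiple of $f_h-f_h(0)$, using the remaining neurons. □

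## 4. Lower estimates and discussions

We now take $\sigma=G$, and $n$ may be any integer greater than $1$. The method of [15] counts sign patterns of polynomials whose degree is a power of $n$. We first sort the neurons into a nearly minimal number of types. Within each type, polynomials of logarithmic degree will suffice.

Fix a real function $\Psi$ such that $\hat\Psi=1$ on $2\le|\xi|\le5$, the support of $\hat\Psi$ lies in $1\le|\xi|\le6$, and $|\Psi(x)|\le Ce^{-\sqrt{|x|}}$. It suffices to take for $\hat\Psi$ an even Gevrey cutoff of order $3/2$.

**Lemma 5.** *Let $D\ge\max(1,\log n)$. There are at most $Cn^2D^2$ families $(\Pi_z)_{z\in\mathbb Z^2}$, called types, of real polynomials in six variables of degree at most $CD$, with the following property. Suppose that*

$$\hat U(\xi)=a\exp(-\pi\xi^T\Sigma\xi-2\pi i\xi\cdot y),\qquad a\in\mathbb R,\quad|a|\le e^{D-|y|^2/n^2},$$

*where $\Sigma$ is symmetric with eigenvalues in $(0,\pi n^2]$. Then there are a type and a point $s\in\mathbb R^6$ such that*

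$$|(\Psi*U)(z)-\Pi_z(s)|\le Ce^{-D}\qquad\text{for all }z.$$

**Proof.** A type is indexed by three objects:

- a power of two $1\le\ell\le2n$;
- a unit vector $\omega$ from a fixed $1/\ell$-net of the circle with $O(\ell)$ points;
- a point $y_0\in\ell\mathbb Z\omega+\mathbb Z\omega^\perp$ with $|y_0|\le5n\sqrt D$.

The number of types is at most

$$C\sum_\ell\ell\cdot\frac{n^2D}\ell\le Cn^2D^2.$$

For a given type, put

$$\Omega=\{1\le|\xi|\le6:\ |\xi\cdot\omega|\le8\sqrt D/\ell\},\qquad X=-\pi\xi^T\Sigma\xi-2\pi i\xi\cdot(y-y_0).$$

With a sufficiently large absolute constant $C'$, define

$$\Pi_z(a,\Sigma,y)=a\operatorname{Re}\int_\Omega\hat\Psi(\xi)e^{2\pi i\xi\cdot(z-y_0)}\sum_{0\le j\le C'D}\frac{X^j}{j!}\,d\xi.$$

Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\Sigma$. If $\lambda_2>D$ or $|y|>n\sqrt{2D}$, then $|\hat U|\le e^{-D}$ on the support of $\hat\Psi$. In that case any type works, with its first variable set to zero.

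Otherwise choose $\ell$ with $\ell\le\max(1,\sqrt{\lambda_1})<2\ell$. Choose $\omega$ within $1/\ell$ of a unit eigenvector $\omega_1$ for $\lambda_1$. Choose $y_0$ so that $|(y-y_0)\cdot\omega|\le\ell$ and $|(y-y_0)\cdot\omega^\perp|\le1$.

If $1\le|\xi|\le6$ and $\xi\notin\Omega$, then $\ell>1$ and $|\xi\cdot\omega_1|\ge2\sqrt D/\ell$. Hence $\xi^T\Sigma\xi\ge4D$, and $|\hat U(\xi)|\le e^{-D}$.

If $\xi\in\Omega$, then $|\xi\cdot\omega_1|\le14\sqrt D/\ell$ and $|\xi\cdot(y-y_0)|\le14\sqrt D$. Since $\lambda_1<4\ell^2$ and $\lambda_2\le D$, we get $|X|\le CD$. The Taylor polynomial thus differs from $e^X$ by at most $e^{-2D}$ if $C'$ is large. Fourier inversion completes the proof. □

**Theorem 3.** *Let $\sigma=G$ and $r>0$. There is $c>0$ such that, for all sufficiently large $N$ and all $N\le H\le\exp(N^{1/8})$,*

$$E_{N,H}(\mathcal H^r)_1\ge c\,(N\log\log H)^{-r/2}.$$

**Proof.** Let $n=\lceil(C_0N\log\log H)^{1/2}\rceil$, where $C_0$ will be chosen at the end. For large $N$ we have $\sqrt N\le n\le N$. The other constants in this proof depend only on $r$.

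Let $\hat\varphi_0(\xi)=\chi(\xi_1)^2\chi(\xi_2)^2$, with $\chi$ chosen even, and let $\varphi(x)=\cos(6\pi x_1)\varphi_0(x)$. Then $\Psi*\varphi=\varphi$ and $\varphi(0)=1$, and $\varphi$ vanishes at all other integer points.

Put $\mathcal Z=\mathbb Z^2\cap[-n/8,n/8]^2$ and $M=|\mathcal Z|\asymp n^2$. For $\epsilon\in\{-1,1\}^{\mathcal Z}$, define

$$u_\epsilon(x)=\sum_{z\in\mathcal Z}\epsilon_z\varphi(x-z),\qquad f_\epsilon(x)=c_1n^{-r}e^{|x|^2}u_\epsilon(nx).$$

All $f_\epsilon$ belong to $\mathcal H^r$ if $c_1$ is small.

Suppose that each $f_\epsilon$ is within $c_2n^{-r}$ in $L^1(Q)$ of a network $F$ with $N$ neurons and coefficients bounded by $H$. Set

$$U(x)=c_1^{-1}n^re^{-|x|^2/n^2}F(x/n).$$

Each of its $N$ summands is a multiple of a nondegenerate Gaussian, and is bounded by $c_1^{-1}n^rHe^{-|x|^2/n^2}$. So each satisfies the assumptions of Lemma 5 with $D=C_1\log H$, where $C_1$ is large. We may also arrange that $|U|\le e^D$, and that the $N$ errors in Lemma 5 sum to at most $1/4$.

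Split the convolution integrals into their parts over $nQ$ and over its complement. This gives

$$\sum_{z\in\mathcal Z}|\epsilon_z-(\Psi*U)(z)|\le C\frac{c_2}{c_1}n^2+CMe^{D-c\sqrt n}\le\frac M{16},$$

if $c_2$ is small and $N$ is large, because $D\le C_1n^{1/4}$. Therefore the sum of the $N$ polynomial values supplied by Lemma 5 has sign $\epsilon_z$ for all but at most $M/8$ indices $z$.

We now count the possible sign patterns. The order of the neurons is irrelevant. If $P\le Cn^2D^2$ is the number of types, the number of choices of $N$ types is thus at most

$$\binom{P+N}N\le(CDM/N)^{2N}.$$

By Warren's theorem [21], $M\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(4e\Delta M/k)^k$ patterns of nonzero signs. Replacing each polynomial by two small constant shifts of it gives the bound $(8e\Delta M/k)^k$ when zeros are allowed. For large $C_0$ we have $M\ge6N$. So each choice of types produces at most $(CDM/N)^{6N}$ sign patterns.

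A given pattern agrees, outside at most $M/8$ positions, with at most $\sum_{i\le M/8}\binom Mi\le2^{0.55M}$ vectors $\epsilon$. Hence

$$2^M\le2^{0.55M}(CDM/N)^{8N}.$$

It follows that $M/N\le C\log D\le C\log\log H$. This is a contradiction for sufficiently large $C_0$. □

Theorems 2 and 3 give the exact order.

**Corollary 1.** *Let $\sigma=G$ and $r>0$. Let $B\ge1$ be as in Theorem 2, and let $B'>1$. For all sufficiently large $N$,*

$$E_{N,H}(\mathcal H^r)_p\asymp(N\log\log N)^{-r/2},$$

*uniformly for $1\le p\le\infty$ and $N^B\le H\le\exp((\log N)^{B'})$.*

In terms of complexity, with coefficients of polynomial size, the number of Gaussian neurons necessary and sufficient for accuracy $\varepsilon$ on $\mathcal H^r$ has the order

$$\frac{\varepsilon^{-2/r}}{\log\log(1/\varepsilon)}.$$

**Remark 1.** *By [8], the networks in (23) cannot have parameters which depend continuously on $f$. In particular, no operator of Cardaliaguet–Euvrard type satisfies (24), however its widths and nodes are fixed.*

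**Remark 2.** *Theorem 2 also applies to other bell-shaped activation functions. An example is $\phi(x_1)\phi(x_2)$, where $\phi(t)=\frac12(s(t+1)-s(t-1))$ and $s$ is the logistic function. The lower estimate has been proved only for the Gaussian.*

**Remark 3.** *For $j\le J$, the proof of Theorem 2 uses only the $L^2$ norm of $f_j$. Thus, for integer $r$ and $2\le p\le\infty$, Corollary 1 also holds for the unit ball of the Sobolev space $W_p^r(Q)$, with the error measured in $L^p(Q)$.*

**Remark 4.** *There is no corresponding gain on the line. A nonzero combination of $N$ univariate Gaussians with distinct variances has at most $2(N-1)$ zeros [13]. Testing with an oscillating function therefore gives the lower estimate $cN^{-r}$.*

**Remark 5.** *The bound on the coefficients is used in the proof of Theorem 3. Without any such bound, (23) still improves the upper estimate in (2), but we do not know whether it is sharp. Theorem 3 shows that attaining the lower estimate in (2) would require coefficients of size at least $\exp(N^c)$ for some $c>0$.*
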